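\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tr}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}[1]{\textup{(\textsf{A}$_#1$)}}

\begin{document}

\begin{frontmatter}

\title{An exponential sample-size threshold for estimating Gaussian axes of
symmetry from few random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Axes of symmetry in $\RR^d$ can be estimated by comparing $k$ random
projections of the data with those of the reflected data, and $k=d$ has been
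conjectured to suffice for identification. We show that so few projections can
require exponentially many observations, even when they do identify the axes.
Consider a Gaussian law whose covariance has bounded condition number and a
spread-out spectrum with gaps at least inverse polynomial in $d$. Let $k=d-1+m$
with $1\le m=o(d/\log d)$. As $d\to\infty$, the Hausdorff error of the
level-set estimator falls from its largest possible value, $\sqrt2$, to zero at
the sample size $4^{(1+o(1))d/m}$. The lower bound extends to every estimator
that inverts a valid test of equality of the projected laws. For $k\le2d$, a
polynomial sample size suffices for the level-set estimator exactly when $k-d$
is at least of order $d/\log d$.
\end{abstract}

\begin{keyword}
axial symmetry \sep random projections \sep lower bound \sep high dimension
\sep second moment method

\MSC[2020] 62H12 \sep 62G05 \sep 60B20
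\end{keyword}

\end{frontmatter}

\section{Introduction}

Random projections turn questions about multivariate symmetry \cite{Serfling}
into univariate two-sample problems. Under Carleman's condition, a single
random direction almost surely reveals that a given reflection changes a
distribution \cite{CFR}, which leads to simple tests of invariance \cite{FMR}.
When the axis is unknown, the same directions must rule out a continuum of
candidates.

Cholaquidis, Fraiman, Hern\'andez-Banadik and Nagy \cite{CFHN} proved that,
under Carleman's condition, two random directions accomplish this in the plane.
They conjectured that $d$ directions do so in $\RR^d$. They also introduced a
level-set estimator, which is consistent for an absolutely continuous law
whenever the directions identify the axes. Their result does not say how large
the sample must be. We ask whether identification by $d$ directions can be
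strengthened to estimation from a number of observations polynomial in $d$.

The answer is negative already for Gaussian laws, for which $d$ directions do
identify the axes. We assume that the covariance has bounded condition number,
that no short interval contains nearly half of its eigenvalues, and that its
eigenvalue gaps are at least inverse polynomial in $d$. For $k=d-1+m$
independent uniform directions, with $1\le m=o(d/\log d)$, the level-set
estimator has a threshold at
\[
n=4^{(1+o(1))d/m}.
\]
Above it, the estimator recovers all the axes. Below it, the estimate contains
a direction almost orthogonal to every axis. The conjectured $d$ directions
therefore cost $4^{(1+o(1))d}$ observations, and one more direction halves the
exponent. The cost becomes polynomial with a surplus of order $d/\log d$, and
not before. The lower bound is information-theoretic: it applies to any
estimator that discards a candidate only through a valid test of equality of
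the $k$ pairs of projected laws.

The closest earlier work concerns the stability of real phase retrieval, where
each measurement equation also factors into two linear conditions
\cite{BCE,BW}. For $2d-1$ Gaussian measurements, Shmalo \cite{Shmalo} showed
that the stability constant is $4^{-d+o(d)}$, and H\"aggblom \cite{Haggblom}
found its exact order; see \cite{WHY} for other random matrices and redundant
measurements. There the two factors involve unrelated vectors, and the problem
reduces to singular values of submatrices. Here one vector is a nonlinear
function of the other, fixed before the directions are drawn, so those results
do not apply. Our use of the first and second moment methods follows these
papers and the literature on random number partitioning and vector balancing
\cite{KKLO,TMR}, where the scale $2^{-d/m}$ also occurs. We know of no earlier
lower bound on the sample size for the projection method of \cite{CFHN}.

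Section~\ref{sec:setup} computes the projection criterion of a Gaussian law.
Section~\ref{sec:theory} constructs an exponentially close law with a false
axis (Theorem~\ref{thm:false}) and shows that the exponent is optimal
(Theorem~\ref{thm:margin}). Section~\ref{sec:est} derives the bounds on the
sample size (Theorem~\ref{thm:sample} and Corollary~\ref{cor:threshold}) and
discusses their scope.

\section{Setup and motivation}\label{sec:setup}

We follow the notation of \cite{CFHN}. For $u$ in the unit sphere $\Sd$, put
$R_u=2uu\tr-\I_d$. The symmetry directions of a centered random vector $X$ form
the set $\U=\{u\in\Sd:R_uX\eqd X\}$. Given directions $\HH=\{h_1,\dots,h_k\}$,
let $g_h(u)$ be the Kolmogorov distance between the laws of $\ip Xh$ and
$\ip{R_uX}h$, and put
\[
g_\HH(u)=\frac1k\sum_{j=1}^kg_{h_j}(u),\qquad
\U^\HH=\{u\in\Sd:g_\HH(u)=0\}.
\]
Elements of $\U^\HH\setminus\U$ are called \emph{false axes}. We write $d_E$
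for the Euclidean distance from a point to a set and $d_H$ for the Hausdorff
distance.

Throughout, the directions are independent and uniform on $\Sd$, and
\[
k=d-1+m,\qquad d\le k\le2d.
\]
The law of $X$ is $P_\Sigma=N(0,\Sigma)$, where $\Sigma$ is nonrandom, with
eigenvalues $\mu_i$ and orthonormal eigenvectors $e_i$. Both $m$ and $\Sigma$
depend on $d$, which tends to infinity. For fixed $\kappa>1$,
$\delta\in(0,1/2)$ and $b\ge1$, we use the following assumptions.
\begin{itemize}
\item[\A1] $1\le\mu_1<\dots<\mu_d\le\kappa$.
\item[\A2] No closed interval of length $\delta$ contains more than
$(1/2-\delta)d$ eigenvalues.
\item[\A3] $\mu_{i+1}-\mu_i\ge d^{-b}$ for all $i<d$.
\end{itemize}
For example, $\mu_i=1+i/d$ satisfies all three for large $d$. The bound
$\mu_1\ge1$ is a normalization, because $g_\HH$ is scale invariant. Under \A1,
$\U=\{\pm e_1,\dots,\pm e_d\}$, so
\begin{equation}\label{eq:dist}
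d_E(u,\U)^2=2-2\max_i|\ip u{e_i}|\le2.
\end{equation}
For another covariance $\Sigma'$, we denote the zero set by $\U^\HH(\Sigma')$.

Positive constants $c,C$ may change from line to line. They depend only on
$\kappa,\delta,b$ and, where it occurs, a fixed parameter $\eta$. Inequalities
are asserted for large $d$, and ``with high probability'' means with
probability tending to one. For matrices, $\|\cdot\|$ is the operator norm,
$\|\cdot\|_F$ the Frobenius norm and $\sigma_{\min}$ the least singular value.

For $u\in\Sd$ and $\lambda\in\RR$, define
\[
\ell(u)=u\tr\Sigma u,\qquad D_\lambda=\Sigma-\lambda\I_d,\qquad
w(u)=w_\Sigma(u)=D_{\ell(u)}u.
\]
Thus $w(u)$ is the component of $\Sigma u$ orthogonal to $u$.

\begin{lemma}\label{lem:factor}
For any positive definite $\Sigma$, we have $g_h(u)=0$ if and only if
$\ip hu\ip h{w(u)}=0$. Under \A1,
\[
c\,|\ip hu\ip h{w(u)}|\le g_h(u)\le C\,|\ip hu\ip h{w(u)}|.
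\]
\end{lemma}

\begin{proof}
The two projections are centered normal, and their variances differ by
\[
(R_uh)\tr\Sigma R_uh-h\tr\Sigma h
=4\ip hu^2\ell(u)-4\ip hu\ip h{\Sigma u}=-4\ip hu\ip h{w(u)}.
\]
Under \A1, both variances lie in $[1,\kappa]$. Let $\Phi$ be the standard
normal distribution function. On $[1,\kappa]$, the derivative of
$v\mapsto\Phi(t/\sqrt v)$ is bounded uniformly in $t$, and is bounded away from
zero for $t=1$.
\end{proof}

Under \A1, the map $w$ is bounded by $\kappa$ and is $4\kappa$-Lipschitz. Also,
\begin{equation}\label{eq:gram}
\|D_\lambda u\|^2-\ip u{D_\lambda u}^2=\|w(u)\|^2
\qquad\text{for all }\lambda.
\end{equation}
Under \A3, all eigenvalues except one, say $\mu_i$, are at distance at least
$d^{-b}/2$ from $\ell(u)$. Hence $\|w(u)\|^2\ge d^{-2b}(1-\ip u{e_i}^2)/4$, and
\eqref{eq:dist} gives
\begin{equation}\label{eq:gap}
d_E(u,\U)\le3d^{\,b}\|w(u)\|.
\end{equation}

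For these laws, $d$ is the exact number of directions needed for
identification. With fewer, some unit vector is orthogonal to all of them, and
it is almost surely a false axis. For $k\ge d$, the dimension count of Sontag
\cite{Sontag} applies. The tuples $(u,h_1,\dots,h_k)$ in which $u$ is a false
axis form a semialgebraic set of dimension at most $d-1+k(d-2)<k(d-1)$, so
$\U^\HH=\U$ almost surely.

The factorization in Lemma~\ref{lem:factor} suggests why this identification is
fragile. Each of the first $d-1$ equations can be satisfied in two ways, so one
expects about $2^d$ solutions. Each solution satisfies the last $m$ equations
up to an error $\varepsilon$ with probability about $\varepsilon^m$. The two
effects balance at $\varepsilon=2^{-d/m}$. The next section proves that this is
the correct scale.

\section{Theoretical results}\label{sec:theory}

Write $h_j=z_j/\|z_j\|$, where the $z_j$ are the rows of a $k\times d$ matrix
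$Z$ with independent standard normal entries. Let $Z_S$ be the submatrix with
rows in $S$. We use two standard facts. First, $\|Z\|\le3\sqrt d$ with high
probability \cite[Theorem~II.13]{DS}. Second, if $\xi$ is uniform on the unit
sphere of $\RR^p$ and $\|a\|\le1$, then \cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
\p(|\ip\xi a|\ge r)\le2e^{-pr^2/2}.
\end{equation}
We also record a version of the usual net argument.

\begin{lemma}\label{lem:net}
For $B\ge1$ and $\tau\in(0,1)$ there is $s=s(B,\tau)>0$ with the following
property. Let $p+\tau d\le q\le2d$, and let $\mathcal X$ be a subset of a ball
of radius $B$ in $\RR^p$. Let $Y(x)$, $x\in\mathcal X$, be centered Gaussian
vectors in $\RR^q$ with covariances at least $B^{-2}\I_q$. Then
\[
\p\Bigl(Y\text{ is }B\sqrt d\text{-Lipschitz and }
\inf_{x\in\mathcal X}\|Y(x)\|<s\sqrt d\Bigr)\le16^{-d}.
\]
In particular, for $s=s(3,\tau)$, a standard Gaussian $q\times p$ matrix $G$
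satisfies
\begin{equation}\label{eq:tall}
\p\bigl(\|G\|\le3\sqrt d,\ \sigma_{\min}(G)<s\sqrt d\bigr)\le16^{-d}.
\end{equation}
\end{lemma}

\begin{proof}
For $s\le1$, the set $\mathcal X$ contains an $s$-net with at most $(3B/s)^p$
points. On the event in question, $\|Y(x)\|\le2Bs\sqrt d$ at some net point.
The density of $Y(x)$ is at most $(B^2/2\pi)^{q/2}$, and the unit ball of
$\RR^q$ has volume at most $(2\pi e/q)^{q/2}$. The probability is therefore at
most
\[
(3B/s)^p\bigl(2B^2s\sqrt{e/\tau}\bigr)^q
\le\bigl(6B^3\sqrt{e/\tau}\bigr)^{2d}s^{\tau d},
\]
which is at most $16^{-d}$ for small $s$.
\end{proof}

\subsection{A false axis for a nearby distribution}

The next theorem is the source of our lower bound.

\begin{theorem}\label{thm:false}
Assume \A1, \A2 and $1\le m=o(d/\log d)$, and fix $\eta\in(0,1)$. With high
probability over $\HH$, there are a positive definite matrix $\Sigma_*$ and a
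false axis $u_*\in\U^\HH(\Sigma_*)$ of $P_{\Sigma_*}$ such that
\[
\|\Sigma_*-\Sigma\|_F\le2^{-(1-\eta)d/m},\qquad
d_E(u_*,\U)\ge\sqrt2-C\sqrt{\frac{\log d}d}.
\]
Moreover, the criterion of $P_\Sigma$ satisfies
$g_\HH(u_*)\le2^{-(1-\eta)d/m}$.
\end{theorem}

For the proof, fix a small $\tau\in(0,\delta/2)$, put $L=\lceil\tau d\rceil$
and $N=d-1-L$, and divide the indices into
\[
I_1=\{1,\dots,N\},\qquad I_2=\{N+1,\dots,d-1\},\qquad I_3=\{d,\dots,k\}.
\]
The first block produces exponentially many separated subspaces. The second
selects a candidate in each, and makes most pairs of candidates almost
orthogonal. We then show that one candidate nearly satisfies the $m$ equations
of the third block.

Let $\mathcal C$ be a maximal family of $\lceil N/2\rceil$-element subsets of
$I_1$ whose pairwise symmetric differences have at least $3L$ elements. By
maximality, as in the Gilbert--Varshamov bound,
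\begin{equation}\label{eq:code}
|\mathcal C|\ge\binom N{\lceil N/2\rceil}\Big/\sum_{i<3L}\binom Ni
\ge\frac{2^N}{N+1}\Bigl(\frac{3L}{eN}\Bigr)^{3L}\ge2^{(1-\eta/4)d},
\end{equation}
where we choose $\tau=\tau(\delta,\eta)$ small enough for the last inequality.
For $S\in\mathcal C$ and $\lambda\in[1,\kappa]$, define the subspace
\[
E_S(\lambda)=\{x\in\RR^d:Z_Sx=0,\ Z_{I_1\setminus S}D_\lambda x=0\}.
\]

\begin{lemma}\label{lem:geometry}
There are $c_1,c_2\in(0,1)$ for which the following event $\mathcal G$,
determined by $Z_{I_1}$, has high probability:
\begin{itemize}
\item[(a)] $\|Z_{I_1}\|\le3\sqrt d$;
\item[(b)] $\|w(x)\|\ge c_1$ for all $S\in\mathcal C$ and all unit vectors
$x\in\ker Z_S$;
\item[(c)] $\ip x{x'}^2\le1-c_2$ for all distinct $S,S'\in\mathcal C$, all
$\lambda,\lambda'\in[1,\kappa]$, and all unit vectors $x\in E_S(\lambda)$,
$x'\in E_{S'}(\lambda')$.
\end{itemize}
\end{lemma}

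\begin{proof}
We already know that (a) has high probability. Since $\tau<\delta/2$, we have
$|S|\ge(1/2-\delta)d+\tau d$. Apply \eqref{eq:tall} to the restriction of $Z_S$
to a subspace $V$ spanned by at most $(1/2-\delta)d$ of the $e_i$. There are at
most $4^d$ pairs $(S,V)$, so with high probability $\|Z_Sy\|\ge s\sqrt d\|y\|$
for all such pairs and all $y\in V$.

Given a unit vector $x\in\ker Z_S$, let $V$ be spanned by the $e_i$ with
$|\mu_i-\ell(x)|\le\delta/2$. This subspace is admissible by \A2. Write
$x=y+y'$ with $y\in V$ and $y'\perp V$. From $Z_Sy=-Z_Sy'$ we get
$s\|y\|\le3\|y'\|$, so $\|y'\|\ge s/(s+3)$. As $\|w(x)\|\ge\delta\|y'\|/2$,
this proves (b).

For (c), fix $S\ne S'$. Let $\mathcal X\subset\RR^{d+2}$ consist of the triples
$(x,\lambda,\lambda')$ with $\|x\|=1$, $\|w(x)\|\ge c_1$ and
$\lambda,\lambda'\in[1,\kappa]$. Put
\[
Y(x,\lambda,\lambda')=\bigl(Z_Sx,\ Z_{I_1\setminus S}D_\lambda x,\
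Z_{S'\setminus S}x,\ Z_{S\setminus S'}D_{\lambda'}x\bigr).
\]
This vector has $q=N+|S\triangle S'|$ coordinates, and $d+2+\tau d\le q\le2d$.
Each row $z_j$ enters once or twice. When it enters twice, it is paired with
$x$ and with one of $D_\lambda x,D_{\lambda'}x$. By \eqref{eq:gram}, the Gram
matrix of such a pair has determinant at least $c_1^2$, and its trace is at
most $1+\kappa^2$. Thus the covariance of $Y$ is at least $c\,\I_q$. On (a),
$Y$ is $C\sqrt d$-Lipschitz. By Lemma~\ref{lem:net} and a union bound over at
most $4^d$ pairs, with high probability $\|Y\|\ge c\sqrt d$ on $\mathcal X$ for
all $S\ne S'$.

Now take $x,x'$ as in (c). By (b), $(x,\lambda,\lambda')\in\mathcal X$. The
first two blocks of $Y$ vanish there, and in the last two we may replace $x$ by
$x\pm x'$. Hence $c\sqrt d\le C\sqrt d\,\|x\pm x'\|$ for both signs, which
gives (c).
\end{proof}

Let $A_S(\lambda)$ be the $(d-1)\times d$ matrix with rows $z_j$ for
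$j\in S\cup I_2$ and $D_\lambda z_j$ for $j\in I_1\setminus S$. When it has
full rank, let $v_S(\lambda)$ be the normalized vector of its signed maximal
minors. This unit vector spans $E_S(\lambda)\cap\ker Z_{I_2}$.

Fix a $d^{-5}$-net $\Lambda$ of $[1,\kappa]$ that avoids the eigenvalues and
has $|\Lambda|\le Cd^5$. For $\lambda\in\Lambda$, almost surely $A_S(\lambda)$
has full rank and $\dim E_S(\lambda)=L+1$. Conditionally on $Z_{I_1}$, the
vector $v_S(\lambda)$ is then uniform, up to sign, on the unit sphere of
$E_S(\lambda)$.

\begin{lemma}\label{lem:solutions}
There are a random subfamily $\mathcal C_0\subseteq\mathcal C$ and unit vectors
$u_S$, $S\in\mathcal C_0$, determined by $z_1,\dots,z_{d-1}$, with the
following properties. The family $\mathcal C_0$ is empty outside $\mathcal G$,
and $|\mathcal C_0|\ge|\mathcal C|/2$ with high probability. For each
$S\in\mathcal C_0$:
\begin{itemize}
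\item[(i)] $u_S\in E_S(\ell(u_S))\cap\ker Z_{I_2}$;
\item[(ii)] $\|u_S-v_S(\lambda)\|\le3d^{-3/2}$ for some $\lambda\in\Lambda$;
\item[(iii)] $\max_i|\ip{u_S}{e_i}|\le C\sqrt{\log d/d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S$ in $\mathcal C_0$ if $\mathcal G$ holds and
\begin{equation}\label{eq:good}
\inf_{\lambda\in[1,\kappa]}\sigma_{\min}(A_S(\lambda))\ge d^{-3},\qquad
\max_{\lambda\in\Lambda}\max_i\ip{v_S(\lambda)}{e_i}^2
\le\frac{14\log d}{\tau d}.
\end{equation}
By \eqref{eq:cap}, the second condition fails with probability at most
$2d|\Lambda|d^{-7}\le C/d$.

For the first, we use distances between rows and subspaces, as in \cite{RV}.
Fix $\lambda$. If $\sigma_{\min}(A_S(\lambda))\le t$, then some row $j$ lies
within $t\sqrt d$ of the span of the others. The orthogonal complement $V_j$ of
that span is independent of $z_j$ and has dimension at least two. If
$j\in S\cup I_2$, the projection of row $j$ on $V_j$ is conditionally standard
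Gaussian. If $j\in I_1\setminus S$, then $V_j\subseteq\ker Z_S$. In that case,
by \eqref{eq:gram}, the projection has conditional covariance at least $c_1^2$
times the identity whenever (b) holds for this $S$, an event determined by
$Z_S$. In both cases the probability is at most $Cdt^2$. Summing over $j$ gives
\[
\p\bigl(\mathcal G,\ \sigma_{\min}(A_S(\lambda))\le t\bigr)\le Cd^2t^2.
\]
On $\mathcal G$, the map $A_S$ is $3\sqrt d$-Lipschitz. Take $t=4d^{-3}$ and a
union bound over a $d^{-7/2}$-net of $[1,\kappa]$. We obtain
$\p(\mathcal G,\,S\notin\mathcal C_0)\le Cd^{-1/2}$. Markov's inequality now
gives $|\mathcal C_0|\ge|\mathcal C|/2$ with high probability.

For $S\in\mathcal C_0$, the curve $v_S$ is smooth on $[1,\kappa]$. Its
derivative satisfies $A_S\dot v_S=-\dot A_Sv_S$ and $\dot v_S\perp v_S$, so
$\|\dot v_S\|\le3d^{7/2}$. The continuous function
$\ell(v_S(\lambda))-\lambda$ is nonnegative at $1$ and nonpositive at $\kappa$.
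Let $\lambda_S$ be its smallest zero and set $u_S=v_S(\lambda_S)$. Then (i)
holds, the bound on $\dot v_S$ gives (ii), and (iii) follows from (ii) and
\eqref{eq:good}.
\end{proof}

Property (i) and Lemma~\ref{lem:factor} show that $g_{h_j}(u_S)=0$ for all
$j\le d-1$. The next lemma turns the constant angle in
Lemma~\ref{lem:geometry}(c) into near-orthogonality.

\begin{lemma}\label{lem:pairs}
Let $a\in(0,1)$. Let $E,E'\subset\RR^d$ be subspaces of dimension $L+1$ such
that $\ip x{x'}^2\le1-a$ for all unit vectors $x\in E$, $x'\in E'$. Let $G$ be
a standard Gaussian $L\times d$ matrix, and let the unit vectors $v,v'$ span
$E\cap\ker G$ and $E'\cap\ker G$. Then
\[
\p(\ip v{v'}^2\ge r)\le2\sqrt L\,e^{-aLr/4},\qquad r\in\RR.
\]
\end{lemma}

\begin{proof}
We may take $r>0$. We compare $G$ with a matrix whose kernel vector is chosen
first. Let $x$ be uniform on the unit sphere of $E$, let $\Pi=\I_d-xx\tr$, and
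put $\widetilde G=G_0\Pi$, where $G_0$ is a copy of $G$ independent of $x$.

The restrictions of $G$ and $\widetilde G$ to $E^\perp$ are standard Gaussian
and independent of the respective restrictions to $E$. Write the latter as
$L\times(L+1)$ matrices $H$ and $\widetilde H$. Their laws are invariant under
right multiplication by orthogonal matrices, so they are determined by the laws
of $HH\tr$ and $\widetilde H\widetilde H\tr$. These are Wishart with $L+1$ and
$L$ degrees of freedom, and the ratio of their densities is proportional to the
square root of the determinant \cite[Theorem~3.2.1]{Muirhead}. Therefore
\begin{equation}\label{eq:tilt}
\p(G\in\cdot\,)=\frac{\E[W\,\mathbf 1\{\widetilde G\in\cdot\,\}]}{\E W},
\qquad W=\det(\widetilde H\widetilde H\tr)^{1/2}.
\end{equation}
The variable $W$ is distributed as a product of independent chi variables
$\chi_1,\dots,\chi_L$ \cite[Theorem~3.2.15]{Muirhead}. Thus $\E W^2=L!$. Since
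$\E\chi_i\,\E\chi_{i+1}=i$, we also have
$(\E W)^2=\E\chi_1\,\E\chi_L\,(L-1)!\ge(2/\pi)(L-1)!$. Hence
$\E W^2\le2L(\E W)^2$.

Now define $v,v'$ from $\widetilde G$, so that $v=\pm x$, and condition on $x$.
For $y\in E'$ we have $\sqrt a\|y\|\le\|\Pi y\|\le\|y\|$. So $\Pi E'$ has
dimension $L+1$, and the linear functional $\phi(\Pi y)=\ip xy$ on $\Pi E'$ has
norm at most $a^{-1/2}$. The vector $\xi=\Pi v'/\|\Pi v'\|$ spans
$\Pi E'\cap\ker G_0$, so it is uniform up to sign on the unit sphere of
$\Pi E'$. As $|\ip x{v'}|\le|\phi(\xi)|$, inequality \eqref{eq:cap} bounds the
probability of $\ip v{v'}^2\ge r$ by $2e^{-aLr/2}$. Apply the Cauchy--Schwarz
inequality in \eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Put $\varepsilon=2^{-(1-\eta/2)d/m}$. Since $m=o(d/\log d)$, this tends to zero
faster than any power of $1/d$.

\emph{Step 1: overlaps.} Fix $S\ne S'$ in $\mathcal C$. Let
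$\rho=\rho_{SS'}$ equal $\ip{u_S}{u_{S'}}$ if both sets belong to
$\mathcal C_0$, and zero otherwise. By Lemma~\ref{lem:solutions}(ii),
\[
\rho^2\le\max_{\lambda,\lambda'\in\Lambda}
\ip{v_S(\lambda)}{v_{S'}(\lambda')}^2+12d^{-3/2}.
\]
Condition on $Z_{I_1}$ in $\mathcal G$ and apply Lemma~\ref{lem:pairs}, with
$G=Z_{I_2}$ and $a=c_2$, to each pair in $\Lambda^2$. This gives
$\p(\rho^2\ge r)\le Cd^{11}e^{-c_3dr}$ for some $c_3>0$.

Lemma~\ref{lem:geometry}(c) gives $\rho^2\le1-c_2$, so
$(1-\rho^2)^{-m/2}\le e^{\beta\rho^2}$ with $\beta=m/(2c_2)$. Let
$r_0=24\log d/(c_3d)$. Then $\beta r_0\to0$ and $\beta\le c_3d/2$. Splitting
the following integral at $r_0$, we get
\[
\E(1-\rho^2)^{-m/2}-1\le\int_0^1\beta e^{\beta r}\,\p(\rho^2\ge r)\,dr
\le e^{\beta r_0}-1+\frac Cd\longrightarrow0,
\]
uniformly in $S,S'$. Consequently the nonnegative variable
\[
\Gamma=|\mathcal C|^{-2}\sum_{S\ne S'}\bigl[(1-\rho_{SS'}^2)^{-m/2}-1\bigr]
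\]
tends to zero in probability.

\emph{Step 2: the last $m$ directions.} Condition on $z_1,\dots,z_{d-1}$, and
suppose $|\mathcal C_0|\ge|\mathcal C|/2$. Let $M$ count the sets
$S\in\mathcal C_0$ such that
\begin{equation}\label{eq:survive}
|\ip{z_j}{u_S}|\le\varepsilon\qquad\text{for all }j\in I_3.
\end{equation}
Each set satisfies \eqref{eq:survive} with the same probability
\[
p_0\ge\bigl(2\varepsilon/\sqrt{2\pi}\bigr)^me^{-m\varepsilon^2/2}
\ge(\varepsilon/2)^m.
\]
By \eqref{eq:code}, $\E M\ge2^{\eta d/4-m-1}\to\infty$. A standard bivariate
normal density with correlation $\rho$ is at most
$(2\pi)^{-1}(1-\rho^2)^{-1/2}$. Hence two distinct sets both satisfy
\eqref{eq:survive} with probability at most
$p_0^2e^{m\varepsilon^2}(1-\rho_{SS'}^2)^{-m/2}$, and
\[
\frac{\E M^2}{(\E M)^2}\le\frac1{\E M}+e^{m\varepsilon^2}(1+4\Gamma).
\]
The right-hand side tends to one in probability. Since
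$\p(M>0)\ge(\E M)^2/\E M^2$, removing the conditioning shows that, with high
probability, some $S\in\mathcal C_0$ satisfies \eqref{eq:survive}.

\emph{Step 3: an exact false axis.} For $S\in\mathcal C$, put
$J=S\cup I_2\cup I_3$ and $V=\operatorname{span}\{z_j:j\in I_1\setminus S\}$.
Then $V$ is independent of $Z_J$. Since $\tau<1/4$ and $m=o(d)$,
\[
\dim V+\tau d\le|J|\le d-\tau d.
\]
Apply \eqref{eq:tall} to $Z_J\tr$ and to the restriction of $Z_J$ to $V$. With
high probability, $\|Z\|\le3\sqrt d$ and, simultaneously for all
$S\in\mathcal C$,
\begin{equation}\label{eq:cond}
\sigma_{\min}(Z_J)\ge s\sqrt d,\qquad
\|Z_Jy\|\ge s\sqrt d\,\|y\|\quad(y\in V).
\end{equation}

Take $S$ from Step 2 and write $u=u_S$. By Lemma~\ref{lem:solutions}(i) and
\eqref{eq:survive}, we have $w(u)\perp V$ and
$\|Z_Ju\|\le\sqrt m\,\varepsilon$. The first bound in \eqref{eq:cond} gives a
unit vector $u_*\in\ker Z_J$ with $\|u_*-u\|\le2\varepsilon/s$. Write
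$u_*=y+y'$ with $y\in V$ and $y'\perp V$. The second bound gives
$s\|y\|\le3\|y'\|$, so $\|y'\|\ge c$. The vector
\[
w_*=w(u)-\frac{\ip{w(u)}{u_*}}{\|y'\|^2}\,y'
\]
is orthogonal to $V$ and to $u_*$. Since $w(u)\perp u$, we have
$|\ip{w(u)}{u_*}|\le C\varepsilon$. As $w$ is Lipschitz, $\zeta=w_*-w(u_*)$
satisfies $\|\zeta\|\le C\varepsilon$, and also $\zeta\perp u_*$. Define
\[
\Sigma_*=\Sigma+\zeta u_*\tr+u_*\zeta\tr.
\]
Then $\|\Sigma_*-\Sigma\|_F\le C\varepsilon$, the matrix $\Sigma_*$ is positive
definite, and $w_{\Sigma_*}(u_*)=w(u_*)+\zeta=w_*$.

Every $h_j$ is orthogonal to $u_*$ or to $w_*$, so $u_*\in\U^\HH(\Sigma_*)$ by
Lemma~\ref{lem:factor}. It is a false axis because
$\|w_*\|\ge c_1-C\varepsilon>0$. For the original law,
$|\ip{h_j}{u_*}\ip{h_j}{w(u_*)}|\le\|\zeta\|$ for every $j$, so
$g_\HH(u_*)\le C\varepsilon$. Finally, $C\varepsilon\le2^{-(1-\eta)d/m}$, and
the bound on $d_E(u_*,\U)$ follows from \eqref{eq:dist} and
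Lemma~\ref{lem:solutions}(iii).
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:margin}
Assume \A1, \A3 and $d\le k\le2d$. There is $C_0=C_0(\kappa,b)$ such that, with
high probability over $\HH$,
\[
g_\HH(u)\ge d^{-C_0}2^{-d/m}\qquad
\text{for all }u\in\Sd\text{ with }d_E(u,\U)\ge1/d.
\]
\end{theorem}

A product of size $t$ only guarantees a factor of size $\sqrt t$, and using
this alone would lose a factor of two in the exponent. We therefore keep track
of both factors in Lemma~\ref{lem:factor}. This requires a small-ball bound
with unequal tolerances.

\begin{lemma}\label{lem:box}
Let $1\le p\le q$, let $M$ be a $q\times p$ matrix, and let $Q\subset\RR^p$ be
the zero set of a nonzero polynomial of degree at most two. Let $\zeta$ be a
Gaussian vector in $\RR^q$ with covariance at least $\sigma^2\I_q$, $\sigma>0$.
If $\theta_1\ge\dots\ge\theta_q>0$, then
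\[
\p\bigl(\exists\,y\in Q:\ |\zeta_i+(My)_i|\le\theta_i\text{ for all }i\bigr)
\le\prod_{i=1}^{q-p+1}\frac{5p^3\theta_i}\sigma.
\]
\end{lemma}

\begin{proof}
By conditioning on an independent Gaussian summand, we may assume that $\zeta$
has covariance $\sigma^2\I_q$ and arbitrary mean. Let the columns of $\bar M$
be a basis of a $p$-dimensional space containing the range of $M$. Divide row
$i$ of $\bar M$ by $\theta_i$, and choose a set $I$ of $p$ rows whose
determinant has maximal absolute value. By Cramer's rule, there are
$c_{il}\in[-1,1]$ such that
$(My)_i/\theta_i=\sum_{l\in I}c_{il}(My)_l/\theta_l$ for all $y$ and $i$. On
the event in the lemma,
\[
\Bigl|\frac{\zeta_i}{\theta_i}-\sum_{l\in I}c_{il}\frac{\zeta_l}{\theta_l}
\Bigr|\le p+1\qquad(i\notin I).
\]
Given $\zeta_I$, this has probability at most
$\prod_{i\notin I}\bigl((p+1)\theta_i/\sigma\bigr)$.

The event also forces $\zeta_I$ to lie within
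$r=\sqrt p\max_{l\in I}\theta_l$ of $-M_IQ$. This set is contained in the zero
set of a nonzero polynomial $f$ of degree at most two; if $M_I$ is singular,
take $f$ linear. After a rotation, $f$ has no mixed terms, and the coordinates
of $\zeta_I$ are still independent with variance $\sigma^2$. Almost surely
$f(\zeta_I)\ne0$. By Taylor's formula, some coordinate $l$ satisfies, at
$\zeta_I$,
\[
|f|\le p\bigl(r|\partial_lf|+r^2|\partial_l^2f|/2\bigr).
\]
Regard $f$ as a polynomial in this coordinate alone; it is not constant. Let
$\Delta$ be the distance from the coordinate to the nearest complex root. Then
$|\partial_lf/f|\le2/\Delta$ and $|\partial_l^2f/f|\le2/\Delta^2$, which forces
$\Delta\le3pr$. Given the other coordinates, this confines coordinate $l$ to a
set of length at most $12pr$. Summing over $l$ gives probability at most
$5p^2r/\sigma$.

The product of the two bounds involves $q-p+1$ tolerances with distinct
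indices, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Use $e_1,\dots,e_d$ as coordinates. Put $t=d^{-\gamma}2^{-d/m}$, where $\gamma$
is a large constant chosen at the end. The letter $K$ denotes a power of $d$
whose exponent may change from line to line but does not depend on $\gamma$.
Call $u\in\Sd$ \emph{bad} if $d_E(u,\U)\ge1/d$ and
\[
|\ip{z_j}u\ip{z_j}{w(u)}|\le t\qquad\text{for all }j\le k.
\]
If $\|Z\|\le3\sqrt d$ and no direction is bad, then Lemma~\ref{lem:factor}
gives $g_\HH(u)\ge ct/d^2$ whenever $d_E(u,\U)\ge1/d$. So it suffices to
exclude bad directions.

By \eqref{eq:tall} with $\tau=1/4$ and a union bound over at most $d^24^d$
choices, the following event has high probability: $\|Z\|\le3\sqrt d$, and
$\|Z_Sy\|\ge s\sqrt d\|y\|$ whenever $|S|\ge k/2$ and $y$ has at most two
nonzero coordinates. In Steps 1--3 we suppose that this event holds and that
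$u$ is bad.

\emph{Step 1: three coordinates of $u$ are not small.} For one of
$v\in\{u,w(u)\}$, we have $|\ip{z_j}v|\le\sqrt t$ on a set $S$ of at least
$k/2$ indices. Write $v=y+y'$, where $y$ is the part of $v$ on the two
coordinates where $|u_i|$ is largest. Let $\beta$ be the third largest $|u_i|$.
Since $|w(u)_i|\le\kappa|u_i|$, we have $\|y'\|\le\kappa\sqrt d\,\beta$. Also
$s\|y\|\le\sqrt{2t}+3\|y'\|$. With \eqref{eq:gap}, this yields
\[
d^{-b-1}/3\le\|v\|\le C(\sqrt t+\sqrt d\,\beta).
\]
For $\gamma>2b+2$ we get $\beta\ge1/K$. By \A3, we can therefore choose
distinct $i,l,r$ such that
\[
|u_i|,\ |u_l|,\ |u_r|,\ |\mu_r-\ell(u)|\ \ge\ 1/K.
\]

\emph{Step 2: tolerances.} Let $a_j\le a_j'$ be the numbers $|\ip{z_j}u|$ and
$|\ip{z_j}{w(u)}|$ in increasing order. Let $\theta_j$ be the least element of
$\{t,2t,4t,\dots\}$ that is at least $a_j$, and put
$\theta_j'=4\kappa\sqrt d\,t/\theta_j$. Then
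$\theta_j\le2\sqrt t\le\theta_j'$. Moreover $a_j'\le\theta_j'$: use
$a_j'\le3\kappa\sqrt d$ if $\theta_j=t$, and $a_j'\le t/a_j\le2t/\theta_j$
otherwise.

Let $T$ index $m$ largest values of $\theta_j$, and put
$\theta=\min_{j\in T}\theta_j$. We retain the $q=d-1+2m$ inequalities
\begin{equation}\label{eq:pattern}
a_j\le\theta\quad(j\notin T),\qquad
a_j\le\theta_j,\quad a_j'\le\theta_j'\quad(j\in T).
\end{equation}
All tolerances here are at least $\theta$. The product of the $2m+2$ largest is
\begin{equation}\label{eq:product}
\theta^2\prod_{j\in T}\theta_j\theta_j'=\theta^2(4\kappa\sqrt d\,t)^m.
\end{equation}
A \emph{pattern} records which factor is smaller for each $j$, the set $T$, and
the values $\theta_j$, $j\in T$. The number of patterns is at most
$2^kk^m(2+\log_2(1/t))^m\le2^dK^m$.

\emph{Step 3: discretization.} The vector $x=u/u_i$ has norm at most $K$ and
satisfies $\ip x{D_{\ell(u)}x}=0$. Round $\ell(u)$ and $x_l$ to the nearest
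points $\lambda$ and $\omega$ of $\theta\mathbb Z$. Since
$\theta\le2d^{-\gamma/2}$, for large $\gamma$ we have $|\lambda|\le2\kappa$,
$1/K\le|\omega|\le K$ and $|\mu_r-\lambda|\ge1/K$.

After $x_l$ is replaced by $\omega$, the form
$\sum_{a=1}^d(\mu_a-\lambda)x_a^2$ has absolute value at most $K\theta$.
Because $|x_r|$ and $|\mu_r-\lambda|$ are at least $1/K$, for large $\gamma$ we
can make it vanish by changing $x_r$ by at most $K\theta$. The resulting vector
$\tilde x$ satisfies
\begin{equation}\label{eq:quadric}
\tilde x_i=1,\qquad\tilde x_l=\omega,\qquad
\ip{\tilde x}{D_\lambda\tilde x}=0.
\end{equation}
The vectors $\tilde x$ and $D_\lambda\tilde x$ are within $K\theta$ of $u/u_i$
and $w(u)/u_i$. Thus \eqref{eq:pattern} holds with
$(\tilde x,D_\lambda\tilde x)$ in place of $(u,w(u))$, with the factors
assigned as in the pattern and all tolerances multiplied by $K$. For each
pattern, there are at most $K\theta^{-2}$ choices of $(i,l,\lambda,\omega)$.

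\emph{Step 4: the union bound.} Fix a pattern and $(i,l,\lambda,\omega)$, and
condition on the columns of $Z$ other than $i$ and $l$. Let $y\in\RR^{d-2}$
collect the remaining coordinates of $\tilde x$. By \eqref{eq:quadric}, $y$
lies in the zero set of a fixed nonzero quadratic polynomial. The $q$ linear
forms in question can be written as $\zeta+My$, where $M$ is fixed by the
conditioning. For each $j$, the vector $\zeta$ contains one or both entries of
\[
\begin{pmatrix}1&\omega\\ \mu_i-\lambda&\omega(\mu_l-\lambda)\end{pmatrix}
\begin{pmatrix}z_{ji}\\ z_{jl}\end{pmatrix}.
\]
This $2\times2$ matrix has norm at most $K$, and its determinant
$\omega(\mu_l-\mu_i)$ has absolute value at least $1/K$. So the covariance of
$\zeta$ is at least $\I_q/K$.

Apply Lemma~\ref{lem:box} with $p=d-2$, so that $q-p+1=2m+2$. By
\eqref{eq:product}, the probability that $\tilde x$ exists is at most
$\theta^2(Kt)^m$. Summing over all choices, the probability of a bad direction
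is at most
\[
2^d(Kt)^m+o(1)=(Kd^{-\gamma})^m+o(1).
\]
This tends to zero when $\gamma$ is large enough.
\end{proof}

\section{The sample size of projection-based estimators}\label{sec:est}

We observe $n\ge2$ independent copies of $X$, independent of $\HH$. Following
\cite{CFHN}, divide them into groups of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. Let $\widehat g_{n,h}(u)$ be the Kolmogorov distance
between the empirical laws of $\ip{X_i}h$ in the first group and of
$\ip{R_uX_i}h$ in the second. The level-set estimator is
\[
\U_n=\{u\in\Sd:\widehat g_n(u)<\epsilon_n\},\qquad
\widehat g_n=\frac1k\sum_{j=1}^k\widehat g_{n,h_j},\qquad
\epsilon_n=\frac{\log n}{\sqrt n}.
\]
Our lower bound uses only one of its properties.

\begin{definition}\label{def:valid}
A measurable set estimator $\widehat\U$, based on the full sample and on $\HH$,
\emph{retains zeros at level $\alpha$} if
$\p_{\Sigma'}(u\in\widehat\U\mid\HH)\ge1-\alpha$ for every $\HH$, every
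positive definite $\Sigma'$, and every $u\in\U^\HH(\Sigma')$.
\end{definition}

Equivalently, discarding $u$ is a level-$\alpha$ test of the hypothesis that
$\ip X{h_j}\eqd\ip{R_uX}{h_j}$ for all $j$. The test may use any statistic and
any way of combining the directions, and it need only be valid for centered
Gaussian laws.

If $g_\HH(u)=0$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
applied to both groups, gives
\begin{equation}\label{eq:dkw}
\p(\widehat g_{n,h_j}(u)\ge x\mid\HH)\le4e^{-nx^2/6},\qquad x>0.
\end{equation}
Hence $\E[\widehat g_n(u)\mid\HH]\le9/\sqrt n$. By Markov's inequality, $\U_n$
retains zeros at level $9/\log n$.

\begin{theorem}\label{thm:sample}
Let $X$ have law $P_\Sigma$, where $\Sigma$ satisfies \A1.
\begin{itemize}
\item[(i)] Assume \A2, $1\le m=o(d/\log d)$ and $n\le4^{(1-\eta)d/m}$ for a
fixed $\eta\in(0,1)$. Every estimator $\widehat\U$ that retains zeros at level
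$\alpha$ satisfies
\[
\p_\Sigma\Bigl(\sup_{u\in\widehat\U}d_E(u,\U)\ge\sqrt2-C\sqrt{\log d/d}\Bigr)
\ge1-\alpha-o(1),
\]
where the $o(1)$ term does not depend on the estimator or on $\alpha$.
\item[(ii)] Assume \A3, $d\le k\le2d$ and $n\ge d^{\,2C_0+4}\,4^{d/m}$, with
$C_0$ as in Theorem~\ref{thm:margin}. With high probability, $\U\subseteq\U_n$
and $d_H(\U,\U_n)\le1/d$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), we use Le Cam's two-point method. Fix $\HH$ in the event of
Theorem~\ref{thm:false}, applied with $\eta/2$, and take the corresponding
$u_*$ and $\Sigma_*$. Let $x_1,\dots,x_d$ be the eigenvalues of
$\Sigma^{-1/2}(\Sigma_*-\Sigma)\Sigma^{-1/2}$. They lie in $[-1/2,1/2]$, so the
Kullback--Leibler divergence of $P_{\Sigma_*}$ from $P_\Sigma$ is
\[
\frac12\sum_i\bigl(x_i-\log(1+x_i)\bigr)\le\frac12\sum_ix_i^2
\le\frac12\|\Sigma_*-\Sigma\|_F^2.
\]
By Pinsker's inequality, the total variation distance between the two laws of
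the sample is at most $\sqrt n\,\|\Sigma_*-\Sigma\|_F\le2^{-\eta d/(2m)}$.
Definition~\ref{def:valid}, applied to $\Sigma_*$, now gives
\[
\p_\Sigma(u_*\in\widehat\U\mid\HH)\ge1-\alpha-2^{-\eta d/(2m)}.
\]
The bound on $d_E(u_*,\U)$ and integration over $\HH$ prove (i).

For (ii), \eqref{eq:dkw} gives
$\p(\U\not\subseteq\U_n)\le4dk\,e^{-(\log n)^2/6}$, which tends to zero because
$n\ge d$. The Vapnik--Chervonenkis bound in the proof of
\cite[Proposition~3]{CFHN} states that, for $n\ge4(d+2)$ and $x>0$,
\[
\p\Bigl(\sup_u|\widehat g_n(u)-g_\HH(u)|>x\Bigr)
\le8e^8(n^{2d+2}+1)e^{-(n-1)x^2/4}.
\]
For $x=4\sqrt{d\log n/n}$, the right-hand side tends to zero. So with high
probability every $u\in\U_n$ satisfies
\[
g_\HH(u)\le\frac{5\sqrt d\log n}{\sqrt n}<d^{-C_0}2^{-d/m}.
\]
The last inequality holds at $n=d^{\,2C_0+4}4^{d/m}$, where $\log n\le2d$, and
for larger $n$ by monotonicity. Theorem~\ref{thm:margin} then gives
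$d_E(u,\U)<1/d$ for all $u\in\U_n$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume \A1--\A3, $d\le k\le2d$ and $n=n(d)\to\infty$.
\begin{itemize}
\item[(i)] If $m=o(d/\log d)$ and $\eta\in(0,1)$ is fixed, then, in
probability,
\[
d_H(\U,\U_n)\longrightarrow
\begin{cases}
\sqrt2&\text{if }n\le4^{(1-\eta)d/m},\\
0&\text{if }n\ge4^{(1+\eta)d/m}.
\end{cases}
\]
\item[(ii)] There is such a sequence $n(d)$, bounded by a power of $d$, along
which $d_H(\U,\U_n)\to0$ in probability if and only if
\[
\liminf_{d\to\infty}\frac{(k-d)\log d}d>0.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Both $\U$ and $\U_n$ are invariant under $u\mapsto-u$, so their distance is at
most $\sqrt2$ when $\U_n$ is nonempty. The first limit follows from
Theorem~\ref{thm:sample}(i) with $\alpha=9/\log n$. The second follows from
Theorem~\ref{thm:sample}(ii), because $4^{\eta d/m}$ grows faster than any
power of $d$.

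If the lower limit in (ii) is positive, then $4^{d/m}$ is bounded by a power of
$d$, and Theorem~\ref{thm:sample}(ii) applies. Otherwise $m=o(d/\log d)$ along
a subsequence. Along it, any polynomially bounded $n$ is eventually below
$4^{d/(2m)}$, and the error tends to $\sqrt2$.
\end{proof}

\begin{remark}[Where the cost arises]
Assume \A1 and \A3, and prescribe a candidate $u$ with $d_E(u,\U)\ge1/d$. By
Lemma~\ref{lem:factor} and \eqref{eq:gap}, one random direction gives
$g_h(u)\ge d^{-b-3}$ with high probability. The exponential cost therefore
comes from having to exclude all candidates with the same directions.

Nor are the axes themselves hard to estimate. A unit eigenvector $\widehat e$
of the sample covariance $\widehat\Sigma$ satisfies
$\|w(\widehat e)\|\le\|\widehat\Sigma-\Sigma\|=O_\p(\sqrt{d/n})$ for $n\ge d$.
By \eqref{eq:gap}, these eigenvectors recover $\U$ when $n/d^{2b+1}\to\infty$.
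That estimator does not retain zeros. Theorem~\ref{thm:sample} thus gives a
reason either to use more directions or to obtain the candidates from the
covariance, as in \cite{CCFH}.
\end{remark}

\begin{remark}[Scale mixtures]
The results extend to $X=WY$, where $Y$ has law $P_\Sigma$ and $W>0$ is
independent of $Y$, with a fixed law and finite mean. This includes
multivariate $t$ laws with more than one degree of freedom.
Lemma~\ref{lem:factor} holds with $\E\Phi(t/(W\sqrt v))$ in place of
$\Phi(t/\sqrt v)$, and multiplication by $W$ cannot increase total variation
distance. No other step uses the normality of $X$. The constants then depend on
the law of $W$, and Definition~\ref{def:valid} refers to the corresponding
family.
\end{remark}

\begin{remark}[Limitations]
The results concern independent uniform directions and $d\to\infty$. They leave
the identification conjecture of \cite{CFHN} for general laws untouched, but
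rule out a polynomial sample-size version of it for estimators that retain
zeros. Assumption \A2 excludes covariances with a dominant cluster of
eigenvalues, such as spiked models, and we do not determine the threshold for
those.
\end{remark}

\end{document}
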